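\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thm*}{Theorem}
\newtheorem*{lem*}{Lemma}

\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Pb}{P}
\DeclareMathOperator{\Sgn}{sgn}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[A short proof of a variance inequality]
{A short proof of the inequality for the variance of the asymmetric loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under an asymmetric linear loss, a prediction can be improved by adding a constant to it.
Yamaguchi, Yamaguchi, and Nishii proved that, for generalized Gaussian errors,
the constant that minimizes the expected loss also reduces the variance of the loss.
We give a short proof, including the case of equality,
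by splitting the loss into its even and odd parts and comparing the two parts separately.
The proof applies to every symmetric unimodal density with finite variance.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}
In many prediction problems, an overestimate and an underestimate have different costs.
One approach is to fit a model with an asymmetric loss function (see, e.g., Refs.~\cite{KB} and \cite{Zellner}).
Another, studied by Yamaguchi, Yamaguchi, and Nishii~\cite{YYN},
is to keep a given prediction and shift it by a constant.
Their main theorem says that the shift chosen to minimize the expected loss reduces the variance as well.
This paper gives a simpler proof of that theorem.

Let $Z$ be the random error $\hat{y} - y$ of a prediction $\hat{y}$ of a quantity $y$.
Our assumptions are these:
\begin{enumerate}
\item[(I)] $Z$ has an even density $f$ that is non-increasing on $(0, \infty)$, and $\Ex[Z^{2}] < \infty$.
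\item[(II)] For constants $k_{1}, k_{2} > 0$, the cost of an error $z$ is
\begin{align*}
L(z) :=
\begin{cases}
k_{1} z, & z \geq 0, \\
- k_{2} z, & z < 0.
\end{cases}
\end{align*}
\end{enumerate}
The paper~\cite{YYN} treats the densities $f(z) = (2ab\Gamma(a))^{-1} \exp(-\lvert z/b \rvert^{1/a})$,
which satisfy (I) for all $a, b > 0$.
The optimal shift is
\begin{align*}
C := \arg\min_{c} \Ex[L(Z + c)].
\end{align*}
Throughout, we take $\Sgn(0) := 0$ and write
\begin{align*}
k := \frac{k_{1} + k_{2}}{2}, \qquad
p := \frac{k_{2} - k_{1}}{k_{1} + k_{2}}, \qquad
X := \lvert Z \rvert, \qquad
H(x) := \Pb(X \leq x).
\end{align*}
Splitting $L(Z + c)$ into an even and an odd function of $Z$ gives two formulas:

\begin{lem}\label{lem:split}
For every real $c$,
\begin{align}
\Ex[L(Z + c)] &= k \Ex[X] + k \int_{0}^{\lvert c \rvert} H(t) \, dt - kpc, \label{eq:E} \\
\Va[L(Z + c)] &= k^{2} \Va[\max(X, \lvert c \rvert)]
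+ k^{2} \Ex\bigl[ (\Sgn(c) \min(X, \lvert c \rvert) - pX)^{2} \bigr]. \label{eq:V}
\end{align}
\end{lem}

The result to be proved is the following:

\begin{thm}[Refs.~\cite{YYN} and \cite{YYH}]\label{thm:main}
Under {\rm (I)} and {\rm (II)},
\begin{align*}
\Va[L(Z + C)] \leq \Va[L(Z)].
\end{align*}
Equality is equivalent to $C = 0$, and also to $k_{1} = k_{2}$.
\end{thm}

We show that neither term of \eqref{eq:V} is larger at $c = C$ than at $c = 0$.
For the first term, the reason is that $x \mapsto \max(x, \lvert C \rvert)$ does not increase distances.
For the second term, the reason is the next lemma:

\begin{lem}\label{lem:trunc}
If $c \geq 0$ and $U := \min(X, c)$, then $\Ex[U^{2}] \leq 2 H(c) \Ex[XU]$.
\end{lem}

We know of two earlier proofs.
The paper~\cite{YYN} computes the difference of the two variances, differentiates it,
and arrives at an inequality for incomplete gamma functions.
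That inequality takes four more differentiations, a case analysis of signs,
and an estimate for the gamma function.
The closest work is that of Yamaguchi, Yamaguchi, and Hori~\cite{YYH},
who shortened the proof and extended the theorem to assumption~(I),
with the finiteness of the variance left implicit.
They write the difference as a sum of six terms in $C$ and truncated moments of $f$, differentiate it,
and are left with the inequality
\begin{align*}
4 \int_{0}^{x} f(t) \, dt \int_{x}^{\infty} t f(t) \, dt - \frac{x}{2}
+ 2x \left( \int_{0}^{x} f(t) \, dt \right)^{2} \geq 0 \qquad (x \geq 0),
\end{align*}
which they prove by minimizing the first moment over all tails of given mass and bounded height.
The present proof needs none of these steps.
It compares the two variances directly, through pointwise inequalities.

The tools that we use are classical.
It is well known that the optimal shift is a quantile (see, e.g., Ref.~\cite{KB}).
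Even and odd parts of a loss function have been used for other purposes (see, e.g., Ref.~\cite{WMB}).
One step in Lemma~\ref{lem:trunc} is a case of Chebyshev's inequality for similarly ordered functions
(see, e.g., Ref.~\cite{HLP}), and we prove that case directly.
The other step is the monotonicity of $H(x)/x$,
whose differential form $\int_{0}^{x} f(t) \, dt \geq x f(x)$ also appears in Ref.~\cite{YYH}.

The sections proceed in the following order.
In Section~\ref{S2}, we reduce the problem to the case $k_{1} \leq k_{2}$.
In Section~\ref{S3}, we locate $C$.
In Section~\ref{S4}, we deduce Theorem~\ref{thm:main} from the two lemmas.
In Sections~\ref{S5} and \ref{S6}, we prove Lemmas~\ref{lem:trunc} and \ref{lem:split}, respectively.

\section{Problem statement}\label{S2}
We must compare $\Va[L(Z + C)]$ with $\Va[L(Z)]$, where, by (II),
\begin{align*}
L(z) = k (\lvert z \rvert - pz).
\end{align*}
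Exchanging $k_{1}$ and $k_{2}$ replaces $L(z)$ by $L(-z)$.
Since $Z$ is symmetric, this changes the sign of $C$ and preserves both variances.
We therefore assume $k_{1} \leq k_{2}$, so that $0 \leq p < 1$.

By (I), the function $H(x) = 2 \int_{0}^{x} f(t) \, dt$ is continuous, non-decreasing, and concave on $[0, \infty)$,
with $H(0) = 0$ and limit $1$ at infinity.
In particular, it is strictly increasing as long as it is less than $1$.

\section{Parameter value minimizing the expected loss}\label{S3}
By equation~\eqref{eq:E},
\begin{align*}
\frac{d}{dc} \Ex[L(Z + c)] = k \bigl( \Sgn(c) H(\lvert c \rvert) - p \bigr).
\end{align*}
This derivative has exactly one zero, where it passes from negative to positive.
Hence the minimizer $C$ exists, is unique, and is determined by
\begin{align}\label{eq:C}
C \geq 0, \qquad H(C) = p.
\end{align}
Thus $C = 0$ if and only if $k_{1} = k_{2}$.

\section{The inequality for the variance of the loss}\label{S4}
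Here, we compare the two variances term by term.

\begin{thm*}[Section~\ref{S1}, Theorem~\ref{thm:main}]
Under {\rm (I)} and {\rm (II)}, $\Va[L(Z + C)] \leq \Va[L(Z)]$.
Equality is equivalent to $C = 0$, and also to $k_{1} = k_{2}$.
\end{thm*}

\begin{proof}
If $k_{1} = k_{2}$, then $C = 0$ and the variances are equal.
Otherwise $p > 0$ and $C > 0$.
Put $M := \max(X, C)$ and $U := \min(X, C)$.
Equation~\eqref{eq:V} at $c = 0$ and at $c = C$ gives
\begin{align*}
\Va[L(Z)] - \Va[L(Z + C)]
= k^{2} \bigl\{ \Va[X] - \Va[M] \bigr\} + k^{2} \bigl\{ 2p \Ex[XU] - \Ex[U^{2}] \bigr\}.
\end{align*}
The second term is non-negative by Lemma~\ref{lem:trunc} and equation~\eqref{eq:C}.
For the first, let $X'$ be an independent copy of $X$, and put $M' := \max(X', C)$.
Then $\lvert M - M' \rvert \leq \lvert X - X' \rvert$,
with strict inequality on the event $\{ X < X' < C \}$, which has probability $p^{2}/2 > 0$.
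Therefore
\[
2 \Va[M] = \Ex[(M - M')^{2}] < \Ex[(X - X')^{2}] = 2 \Va[X]. \qedhere
\]
\end{proof}

\section{An inequality for the truncated error}\label{S5}
We now prove the estimate used for the second term.

\begin{lem*}[Section~\ref{S1}, Lemma~\ref{lem:trunc}]
If $c \geq 0$ and $U := \min(X, c)$, then $\Ex[U^{2}] \leq 2 H(c) \Ex[XU]$.
\end{lem*}

\begin{proof}
First,
\begin{align}\label{eq:point}
U H(X) \leq X H(c).
\end{align}
For $X \leq c$, this holds because $H$ is non-decreasing.
For $X > c$, it reads $(c/X) H(X) \leq H(c)$, and holds because $H$ is concave with $H(0) = 0$.

Let $X'$ be an independent copy of $X$, and put $U' := \min(X', c)$.
Since $X \leq X'$ implies $0 \leq U \leq U'$, we have
$U^{2} \leq U^{2} \one_{\{X' \leq X\}} + (U')^{2} \one_{\{X \leq X'\}}$.
Each term on the right has expected value $\Ex[U^{2} H(X)]$.
Hence, by \eqref{eq:point},
\[
\Ex[U^{2}] \leq 2 \Ex[U^{2} H(X)] \leq 2 H(c) \Ex[XU]. \qedhere
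\]
\end{proof}

\section{Calculation of the expected value and the variance}\label{S6}
It remains to verify the two formulas, which depend only on the symmetry of $Z$.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The number $\lvert Z + c \rvert$ equals $\max(X, \lvert c \rvert) \pm \min(X, \lvert c \rvert)$,
according as the signs of $Z$ and $c$ agree or differ.
Hence
\begin{align*}
L(Z + c) = k \bigl\{ \max(X, \lvert c \rvert) - pc \bigr\}
+ k \Sgn(Z) \bigl\{ \Sgn(c) \min(X, \lvert c \rvert) - pX \bigr\}.
\end{align*}
The first summand is an even function of $Z$, and the second is odd.
By symmetry, the second has mean zero and is uncorrelated with the first.
This gives \eqref{eq:V}.
It also gives \eqref{eq:E}, because
$\max(X, \lvert c \rvert) = X + \int_{0}^{\lvert c \rvert} \one_{\{X \leq t\}} \, dt$.
\end{proof}

\end{document}
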